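\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\misfit}{misfit}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\title{Forging Bradley--Terry Ratings by Scheduling Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much control over a leaderboard belongs to the person who decides who plays whom. We consider $m$ players sampled independently from a convex body of strategies, in any game whose log-odds are continuously differentiable and are not exactly of Bradley--Terry form. First, we prove that for large $m$ an organiser who knows the strategies can impose any bounded vector of ratings, to within $\eps$ for all but $\eps m$ players. Every game is played honestly, all players play equally often, and the schedule has a spectral gap that does not decay with $m$. For $o(m^2/\log^2m)$ games, the results are statistically indistinguishable from those of a Bradley--Terry league, on the same schedule, in which the imposed ratings are the true skills. The forgery therefore deceives Elo, every method that is accurate in that league, and every test of fit. Second, for analytic games and targets that depend continuously on strategy, no player need be exempted. For example, the order of skill in Thurstone's transitive model can be reversed to any fixed resolution. Finally, we show that as the spectral gap $\gamma$ tends to zero, the largest root-mean-square distortion compatible with a vanishing misfit is $(1+o(1))\sqrt{D/2\gamma}$, where $D$ is an explicit measure of the game's intransitivity.
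\end{abstract}

\noindent\textbf{Keywords:} Elo rating system, Bradley--Terry model, intransitivity, misspecification, spectral gap.

\section{Introduction}

The Bradley--Terry model \cite{BT} gives each player a number, and takes the log-odds of a win to be the difference between two of these numbers. The Elo rating system \cite{Elo} fits the model one game at a time. Between them they underlie leaderboards in chess, in online gaming and in the evaluation of language models.

Real games do not obey the model exactly. Hamilton, Kalenkova and Roughan \cite{HKR} showed that Elo still has a unique final rating under any fixed connected schedule. They also showed that, whenever the model fails, two schedules can give different final ratings. They suggested that other rating systems are likely to be affected too.

The two schedules in their proof are spanning trees, and a practitioner might hope to rule out such artefacts with three checks. The first is that everyone plays equally often, against many opponents. The second is that the schedule is well connected, in the sense that its spectral gap does not vanish as the league grows. The third is that the fitted ratings predict the results of the pairs that actually meet.

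This paper shows that a large league can pass all three checks and still carry ratings that were chosen by whoever drew up the fixtures. This is possible in \emph{every} smooth game that is not exactly Bradley--Terry, and the ratings need bear no relation to the players.

The game need not even contain a cycle of the Rock-Paper-Scissors kind. Suppose that skills are uniform on $[0,1]$, and that skill $x$ beats skill $y$ with probability $\Phi(x-y)$, where $\Phi$ is the normal distribution function. The better player is the favourite in every match. We construct a schedule that passes the three checks and gives every player of skill $x$ a rating within $\eps$ of $-x$.

The mechanism is simple. When the model fails, the log-odds around some triangle of strategies have a non-zero sum. In a large league we can walk around that triangle repeatedly, using new players on each lap. The ratings along the walk then climb like a spiral staircase, although each individual match is predicted correctly. The work lies in building a balanced expander out of such staircases, with a prediction error on each match that is not much larger than $1/m$.

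Our contributions are as follows. All of them concern large, independently sampled populations in a smooth game that is not Bradley--Terry. The precise assumptions are in Section~\ref{sec:form}.
\begin{itemize}
\item We prove that any bounded target can be imposed, to within $\eps$, on all but an $\eps$-fraction of the players (Theorem~\ref{thm:main}). The spectral gap depends on the game, on $\eps$ and on the bound for the target, but not on $m$.
\item For analytic games and continuous targets, we remove the exceptional players and use only matches between nearly identical strategies (Theorem~\ref{thm:local}).
\item We show that the final Elo rating agrees with the forged one, and that the results of $o(m^2/\log^2 m)$ games cannot reveal that the model is wrong (Corollary~\ref{cor}).
\item We find the sharp asymptotic trade-off between a small spectral gap and the size of the forgery (Theorem~\ref{thm:price}). This gives an operational meaning to the cyclic norm that \cite{HKR} uses to measure intransitivity.
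\end{itemize}

\section{Background and Related Work}

When the Bradley--Terry model is correct, estimation error is controlled by the spectral gap of the comparison graph. This is known for maximum likelihood \cite{HOX,Shah}, for Rank Centrality \cite{NOS}, and for capped, time-averaged Elo \cite{OZ}. Uniform consistency on general deterministic designs is treated in \cite{HLX}. There is also a literature on testing the model from comparison data \cite{MS,SD}. Our results show that a non-vanishing gap and a successful test, taken together, do not make the estimates meaningful.

Several authors have studied what happens when the model is wrong. Balduzzi et al.\ \cite{Bal} discuss the failure of Elo in cyclic games. Bertrand, Czarnecki and Gidel \cite{BCG} show that it can misrank players in a transitive game. Tran \cite{Tran} shows that different rating methods can order the players of one comparison matrix in arbitrarily different ways. A recent modelling study \cite{Opp} finds that a player can raise their own rating by selecting opponents.

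The closest results to ours are the schedule-dependence theorem of \cite{HKR} and a theorem of G\"olz, Haghtalab and Yang \cite{GHY}. The latter constructs mixtures of Bradley--Terry models, and distributions over pairs, for which the fitted model loses an unbounded factor in average utility. There the game is designed together with the schedule. Here the game is given, the outcome is prescribed, and the fitted model is asymptotically exact on every pair that meets. In spirit our theorem resembles McKelvey's theorem \cite{McK} that an agenda setter can steer majority voting to any outcome. Unlike that result, ours holds in one dimension as well.

Our proofs borrow several ideas. The staircase is the skew product of a cocycle, as in ergodic theory \cite{Sch}. The fact that a harmonic form determines the diffusion rate on such a cover is familiar from random walks on crystal lattices \cite{KS}. We sample a kernel by decoupling and matrix concentration, as is done for random submatrices in \cite{RV}. We correct degrees using the thresholding argument associated with Trevisan's bipartiteness ratio \cite{Tre}.

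We use the language of combinatorial Hodge theory \cite{JLYY}. The \emph{gradient} of a vector $v\in\R^m$ is the matrix $(\grad v)_{ij}=v_i-v_j$. The \emph{divergence} $\dv A$ of a matrix is its vector of row means. For a skew-symmetric matrix $A$, we call $h=\dv A$ the \emph{Hodge rating} and $A-\grad h$ the \emph{cyclic component}.

\section{Mathematical Formulation}\label{sec:form}

\subsection{Terminology}

The following assumptions hold throughout. The \emph{strategy space} $X\subset\R^d$, $d\ge1$, is compact and convex with non-empty interior. The \emph{population} $\mu$ is a probability measure on $X$ whose density lies between two positive constants. The \emph{game} is a continuously differentiable function $A:X\times X\to\R$ with $A(x,y)=-A(y,x)$. Strategy $x$ beats strategy $y$ with probability $\sigma(A(x,y))$, where $\sigma(t)=1/(1+e^{-t})$. We write $\|A\|=\max|A|$.

The players have independent strategies $x_1,\dots,x_m$ with law $\mu$, and the \emph{advantage matrix} is $A_{ij}=A(x_i,x_j)$. A statement holds \emph{with high probability} if its probability tends to one as $m\to\infty$.

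The game is \emph{additive} on $Y\subseteq X$ if $A(x,y)=s(x)-s(y)$ on $Y\times Y$ for some function $s$, so that the Bradley--Terry model is exact there. Equivalently,
\[
\curl(x,y,y')=A(x,y)+A(y,y')+A(y',x)
\]
vanishes on $Y^3$. The game is \emph{non-additive} if it is not additive on $X$; this is the sense of intransitivity used in \cite{HKR}. It is \emph{nowhere additive} if it is not additive on any ball in $X$. A real-analytic game that is non-additive is nowhere additive. Examples are Thurstone's model, and the Rock-Scissors and Rock-Paper-Scissors games of \cite{HKR} with mixed strategies kept away from the pure ones.

\subsection{Schedules and Their Diagnostics}

A \emph{balanced schedule} is a symmetric non-negative $m\times m$ matrix $W$ with zero diagonal and all row sums equal to one. At each step the pair $\{i,j\}$ is selected with probability $Q_{ij}=2W_{ij}/m$, and it plays one game. Steps are independent. Thus $Q$ is the selection matrix of \cite{HKR}, and all players are selected equally often. If $\max W_{ij}\le1/k$, then every player has at least $k$ opponents.

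The \emph{spectral gap} $\gap(W)$ is the largest $\gamma$ such that
\begin{equation}\label{eq:gap}
\sum_{i<j}W_{ij}(g_i-g_j)^2\ \ge\ \gamma\sum_i(g_i-\bar g)^2\qquad\text{for all }g\in\R^m,
\end{equation}
where $\bar g$ is the mean of $g$. We write $\sd(g)^2=m^{-1}\sum_i(g_i-\bar g)^2$. The \emph{misfit} of a rating vector $r$ is its worst error on a pair that can meet:
\[
\misfit(W,r)=\max_{W_{ij}>0}\big|A_{ij}-(r_i-r_j)\big|.
\]
When the gap is positive, the \emph{final Elo rating} is the unique $r^*$ with $\sum_i r^*_i=0$ that solves the stability equation \cite{HKR}
\begin{equation}\label{eq:stab}
\sum_jW_{ij}\big(\sigma(A_{ij})-\sigma(r_i^*-r_j^*)\big)=0\qquad\text{for all }i.
\end{equation}

We can now state our two questions.
\begin{itemize}
\item Which ratings have vanishing misfit on some balanced schedule with many opponents per player and a non-vanishing gap?
\item For a given gap, how far can such ratings lie from the Hodge rating?
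\end{itemize}

\section{Control of the Ratings by the Schedule}\label{sec:main}

We state the main theorems and their consequences first. The constructions behind them occupy Sections~\ref{sec:scaffold} and~\ref{sec:real}.

\begin{theorem}\label{thm:main}
Suppose that the game is non-additive, and let $L>0$ and $0<\eps<1$. There are constants $\gamma>0$ and $C$ such that, for any $k=k(m)$ with $\log m\le k\le m/C$, the following holds with high probability. For every target $f\in[-L,L]^m$ there are a balanced schedule $W$ and a vector $r\in[-C,C]^m$ such that
\begin{enumerate}
\item[(a)] $|r_i-f_i|\le\eps$ for all but at most $\eps m$ players;
\item[(b)] $\max W_{ij}\le1/k$ and $\gap(W)\ge\gamma$;
\item[(c)] $\misfit(W,r)\le Ck/m$.
\end{enumerate}
\end{theorem}

Non-additivity is necessary. If $A_{ij}=s_i-s_j$, then \eqref{eq:gap} gives $\sd(r-s)\le\misfit(W,r)/\sqrt{2\gamma}$. So for $k=o(m)$ there is a dichotomy: either (b) and (c) force the true skills, or they allow essentially every leaderboard.

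Exceptional players are also necessary for general targets. If the target puts two groups much more than $\|A\|$ apart, then someone must be rated between them. For continuous targets this obstruction disappears.

\begin{theorem}\label{thm:local}
Suppose that the game is nowhere additive, let $F:X\to\R$ be continuous, and let $0<\eps<1$. There are constants $\gamma>0$ and $C$ such that, for $\log m\le k\le m/C$, with high probability there are a balanced schedule $W$ and a vector $r$ that satisfy (b), (c) and
\[
|r_i-F(x_i)|\le\eps\quad\text{for every }i.
\]
Moreover, $W_{ij}=0$ whenever $|x_i-x_j|>\eps$.
\end{theorem}

Taking $A(x,y)=\sigma^{-1}(\Phi(x-y))$ and $F(x)=-x$ gives the reversal described in the introduction. The next result explains why $r$ deserves to be called the rating.

\begin{corollary}\label{cor}
Let $W$ and $r$ be as in either theorem.
\begin{enumerate}
\item[(i)] If $k=o(m/\log m)$, then the final Elo rating satisfies
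\[
\max_i|r_i^*-(r_i-\bar r)|=O(k\log m/m)=o(1).
\]
\item[(ii)] Consider the record of pairs and winners in $T$ games. Its law is within total variation distance $Ck\sqrt T/(4m)$ of its law in the Bradley--Terry league with skills $r$ and the same schedule.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\delta=Ck/m$. The Kullback--Leibler divergence between Bernoulli laws with log-odds $a$ and $a'$ is at most $(a-a')^2/8$, because $\sigma'\le1/4$. The divergence between the two records is therefore at most $T\delta^2/8$. Pinsker's inequality gives (ii).

For (i), put $e=r^*-r$, $c_0=\sigma'(\|A\|+1)$ and $\Delta=\delta/(2c_0)$. For large $m$ we have $\Delta\le1$. Suppose that $S=\{i:e_i\ge t\}$ has between $1$ and $m/2$ members. Summing \eqref{eq:stab} over $S$ cancels the pairs inside $S$. For $i\in S$ and $j\notin S$ with $W_{ij}>0$,
\[
\sigma(r_i^*-r_j^*)-\sigma(A_{ij})\ \ge\ c_0\min(e_i-e_j,1)-\delta/4 .
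\]
So the $W$-weighted mean of $\min(e_i-e_j,1)$ across the cut is at most $\Delta/2$. At least half of the weight of the cut therefore has $e_j\ge t-\Delta$. By \eqref{eq:gap}, the cut has weight at least $\gamma|S|/2$. Each $j$ receives weight at most one, and hence
\[
|\{i:e_i\ge t-\Delta\}|\ \ge\ (1+\gamma/4)|S|.
\]
Iterating from $t=\max e$, we find that more than half of the players have $e_i\ge\max e-O(\Delta\log m)$. In the same way, more than half have $e_i\le\min e+O(\Delta\log m)$. These two sets intersect, which proves (i).
\end{proof}

Take $k=\log m$ and $T=o(m^2/\log^2m)$. By (ii), a level-$\alpha$ test of the Bradley--Terry model that uses the record and $W$ rejects with probability at most $\alpha+o(1)$. Likewise, any rating method that recovers the skills of the genuine Bradley--Terry league with high probability must return the forged ratings. This applies whether the method is scalar or multidimensional, and whether it is online or offline. The range of $T$ is ample. On such schedules, capped and time-averaged Elo with a suitable step size has mean squared error $O(m\log^2m/T)$ \cite[Theorem~2.5]{OZ}.

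\section{Existence of Scaffolds}\label{sec:scaffold}

We first solve the problem for an infinite population. A \emph{position} $z=(x,u)\in X\times\R$ consists of a strategy and a rating. For each strategy $y$, there is exactly one position against which $z$ has zero misfit, namely $(y,u-A(x,y))$. We call these two positions \emph{linked}. A scaffold is a schedule on positions that uses only linked pairs.

\begin{definition}\label{def}
Let $q:X\times\R\times X\to[0,\infty)$ be measurable, and put
\begin{gather*}
\rho(x,u)=\int q(x,u,y)\,\mu(dy),\qquad \nu(dx,du)=\rho(x,u)\,\mu(dx)\,du,\\
E_q^\pm(g)=\frac12\iiint q(x,u,y)\big(g(x,u)\pm g(y,u-A(x,y))\big)^2\,du\,\mu(dx)\,\mu(dy).
\end{gather*}
We call $q$ a \emph{scaffold} on $\Omega\subset X\times\R$, with gap $\gamma_0\in(0,1/2]$, if the following hold for some $C_q\ge1$.
\begin{enumerate}
\item[(S1)] $q(x,u,y)=q(y,u-A(x,y),x)$, and $\int\rho(x,u)\,du=1$ for every $x$.
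\item[(S2)] Each fibre $\Omega_x=\{u:(x,u)\in\Omega\}$ is an interval in $[-C_q,C_q]$. We have $q\le C_q$ everywhere, $q(x,u,y)=0$ for $(x,u)\notin\Omega$, and $\rho\ge1/C_q$ on $\Omega$.
\item[(S3)] $E_q^-(g)\ge\gamma_0\Var_\nu(g)$ and $E_q^+(g)\ge\gamma_0\int g^2d\nu$ for all $g\in L^2(\nu)$.
\end{enumerate}
\end{definition}

The lower bound on $\rho$ ensures that, in a finite sample, even the highest-rated player has enough opponents. It forces $\Omega$ to have a hard boundary, and so our first step is to choose a boundary that traps nobody.

\subsection{Part 1. Every strategy can move up and down}

\begin{lemma}\label{lem:gauge}
If the game is non-additive, there are $\theta>0$ and a measurable $s:X\to\R$ with $|s|\le2\|A\|$ such that $B(x,y)=A(x,y)-s(x)+s(y)$ satisfies
\begin{equation}\label{eq:inward}
\mu\{y:B(x,y)\ge\theta\}\ge\theta\quad\text{and}\quad\mu\{y:B(x,y)\le-\theta\}\ge\theta\qquad\text{for every }x.
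\end{equation}
\end{lemma}

\begin{proof}
We use an elementary fact. If a function has mean zero, $L^1(\mu)$ norm at least $a$, and absolute value at most $a'$, then it is at least $a/4$ on a set of measure at least $a/(4a')$. The same holds for its negative.

Let $h(x)=\int A(x,y)\,\mu(dy)$ and $B_1(x,y)=A(x,y)-h(x)+h(y)$. Then $B_1$ is continuous and not identically zero, and each $B_1(x,\cdot)$ has mean zero. Choose a ball $U\subset X$ and $a>0$ with $\|B_1(x,\cdot)\|_1\ge a$ for $x\in U$. Let $\chi$ equal $1$ and $-1$ on two halves of $U$ of equal measure, and $0$ elsewhere. Put $s=h+a\chi/16$. Since $a\le3\|A\|$, we have $|s|\le2\|A\|$.

For $x\in U$, apply the fact to $B_1(x,\cdot)$ and use $|B-B_1|\le a/8$. For $x\notin U$, the function $B(x,\cdot)=B_1(x,\cdot)+a\chi/16$ has mean zero. The map $x\mapsto\|B_1(x,\cdot)+a\chi/16\|_1$ is continuous on $X$. It never vanishes, because $X$ is connected and so $\chi$ does not agree almost everywhere with a continuous function. It is therefore bounded below, and the fact applies again.
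\end{proof}

We call $w=u-s(x)$ the \emph{height} of the position $(x,u)$. In this coordinate, $(x,w)$ is linked to $(y,w-B(x,y))$. Note that $|B|\le b:=5\|A\|$, and that $B$ has the same curl as $A$.

\subsection{Part 2. A slab is well connected}

For an interval $I$ of heights and $g\in L^2(X\times I)$, define
\[
\cE_I^\pm(g)=\iiint\big(g(x,w)\pm g(y,w-B(x,y))\big)^2\,\mathbf 1\{w\in I,\ w-B(x,y)\in I\}\,dw\,\mu(dx)\,\mu(dy).
\]
Integrals over subsets of $X\times\R$ are taken with respect to $\mu(dx)\,dw$ unless stated otherwise.

\begin{lemma}\label{lem:slab}
Suppose that the game is non-additive and $I$ is a compact interval with $|I|\ge100\|A\|$. There is a constant $C$, depending on $I$ only through its length, such that
\[
\inf_{c\in\R}\int_{X\times I}(g-c)^2\le C\,\cE_I^-(g),\qquad\int_{X\times I}g^2\le C\,\cE_I^+(g).
\]
\end{lemma}

\begin{proof}
We treat both signs together. Write $\cE=\cE_I^\pm(g)$, and let $C$ change from line to line. Let $I_j$ be $I$ shortened by $jb$ at each end. Since $|I|\ge20b$, we have $|I_8|\ge4b$.

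\emph{Step 1. The curl has a density component.} The curl is not identically zero, but it vanishes when $y=x$. Hence its derivative in some coordinate of $y$ is non-zero at an interior point of $X^3$. Near that point, the curl is a monotone function of this coordinate, with bounded derivative, and its range contains a fixed interval. So there are a ball $U\subset X$, a non-degenerate interval $J\subset[-3b,3b]$ and $\kappa>0$ with the following property. For each $x\in U$, the law of $\curl(x,\cdot,\cdot)$ under $\mu\otimes\mu$ is at least $\kappa$ times Lebesgue measure on $J$.

\emph{Step 2. Climbing the staircase.} Follow three links from $(x,w)$, through the strategies $y$ and $y'$ and back to $x$. The path ends at height $w-\curl(x,y,y')$, and it stays in $I$ if $w\in I_3$. The values $g_0,\dots,g_3$ of $g$ along the path satisfy
\[
(g_0\pm g_3)^2\le3\sum_{i=0}^2(g_i\pm g_{i+1})^2.
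\]
Translations in $w$ preserve Lebesgue measure, so each term of the sum integrates to at most $\cE$. By Step 1,
\[
\int_U\int_{I_3}\int_J\big(g(x,w)\pm g(x,w-t)\big)^2\,dt\,dw\,\mu(dx)\le9\cE/\kappa .
\]
If $v,v'\in I_6$ and $|v-v'|\le|J|/2$, then $(v+J)\cap(v'+J)$ lies in $I_3$ and has length at least $|J|/2$. Comparing $g(x,v)$ and $g(x,v')$ with $g(x,w)$ for $w$ in this set gives
\[
\int_U\iint_{v,v'\in I_6,\ |v-v'|\le|J|/2}\big(g(x,v)-g(x,v')\big)^2\,dv\,dv'\,\mu(dx)\le C\cE .
\]
Cut $I_6$ into equal intervals of length at most $|J|/4$. The last bound controls the variance of $g(x,\cdot)$ on each interval, and the difference between its means on adjacent intervals. If $\bar g(x)$ denotes its mean on $I_6$, it follows that
\begin{equation}\label{eq:fibre}
\int_{U\times I_6}\big(g(x,w)-\bar g(x)\big)^2\le C\cE .
\end{equation}

\emph{Step 3. Reaching all strategies.} Every link from $X\times I_7$ to a strategy in $U$ ends in $U\times I_6$. So \eqref{eq:fibre} gives
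\[
\int_U\int_{X\times I_7}\big(g(y,w)\pm\bar g(x)\big)^2\,\mu(dy)\,dw\,\mu(dx)\le C\cE.
\]
By Jensen's inequality in $x$, there is a constant $c$ with $\int_{X\times I_7}(g-c)^2\le C\cE$. For the plus sign, consider the links that start in $X\times I_8$. They end in $X\times I_7$, so $(2c)^2|I_8|\le C\cE$. In that case we may therefore take $c=0$.

\emph{Step 4. Reaching the boundary.} Suppose that $\int_{X\times I'}(g-c)^2\le C\cE$ for some interval with $I_7\subseteq I'\subseteq I$. Let $I''$ be the set of points of $I\setminus I'$ within distance $\theta$ of $I'$. By \eqref{eq:inward}, each position in $X\times I''$ is linked into $X\times I'$ for a set of strategies of measure at least $\theta$. Therefore
\[
\theta\int_{X\times I''}(g-c)^2\le2\cE+2\int_{X\times I'}(g-c)^2 .
\]
A bounded number of these extensions covers $I$.
\end{proof}

\subsection{Part 3. Gluing slabs}

\begin{proposition}\label{prop:scaffold}
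\begin{enumerate}
\item[(i)] If the game is non-additive and $L>0$, there is a scaffold with $\Omega\supseteq X\times[-L-1,L+1]$.
\item[(ii)] If the game is nowhere additive, $F$ is continuous and $\eps>0$, there is a scaffold such that $q(x,u,y)=0$ for $|x-y|>\eps$, and
\[
[F(x)-\eps/4,F(x)+\eps/4]\subseteq\Omega_x\subseteq[F(x)-\eps,F(x)+\eps]\qquad\text{for every }x.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We choose finitely many convex bodies $Y_a$ that cover $X$, and an interval $I^a$ for each. For (i), take the single body $X$ and the interval centred at zero with radius $L+1+50\|A\|$.

For (ii), cover $X$ by finitely many small open balls with centres $y_a\in X$, and let $Y_a$ be the intersections of their closures with $X$. Take the balls so small that $Y_a$ has diameter at most $\eps$, that $|A|\le\eps/100$ on $Y_a\times Y_a$, and that $|F-F(y_a)|\le\eps/8$ on $Y_a$. Let $I^a$ have centre $F(y_a)$ and length $\eps$.

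In both cases, Lemmas~\ref{lem:gauge} and~\ref{lem:slab} apply to the game on $Y_a$, with $\mu$ conditioned on $Y_a$. Let $s_a$ and $B_a$ be the resulting functions. Put
\[
\Omega^a=\{(x,u):x\in Y_a,\ u-s_a(x)\in I^a\},\qquad\Omega=\bigcup_a\Omega^a.
\]
The bound on $s_a$ shows that each non-empty fibre of each $\Omega^a$ satisfies the stated inclusions. In particular, the fibres of $\Omega$ are intervals. With $\psi_a=\mathbf 1_{Y_a}/\sum_{a'}\mathbf 1_{Y_{a'}}$, define
\[
q(x,u,y)=\sum_a\frac{\psi_a(x)\psi_a(y)}{\int\psi_a\,d\mu}\cdot
\frac{\mathbf 1\{(x,u)\in\Omega^a,\ (y,u-A(x,y))\in\Omega^a\}}{|I^a|-|B_a(x,y)|},
\]
where the sum is over those $a$ with $x,y\in Y_a$. The second factor integrates to one in $u$, which gives (S1). The lower bound on $\rho$ in (S2) follows from \eqref{eq:inward}.

For (S3), note that $q$ is bounded below on the links inside each $\Omega^a$, and that $\rho$ is bounded above. The inequality for $E_q^+$ follows by summing Lemma~\ref{lem:slab} over $a$. The lemma also gives constants $c_a$ with $\int_{\Omega^a}(g-c_a)^2\le CE_q^-(g)$. If $Y_a\cap Y_{a'}$ has positive measure, then so does $\Omega^a\cap\Omega^{a'}$, and hence $(c_a-c_{a'})^2\le CE_q^-(g)$. Since $X$ is connected, such overlaps connect all the indices. This proves the inequality for $E_q^-$.
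\end{proof}

\section{From a Scaffold to a Schedule}\label{sec:real}

We now place a small fraction of the players on a scaffold, and call them \emph{helpers}. The other players sit near their targets. They play mostly among themselves, and occasionally against helpers.

\begin{proposition}\label{prop:real}
Let $q$ be a scaffold on $\Omega$, and let $0<\eps<1$. There are constants $\gamma>0$ and $C$ such that, for $\log m\le k\le m/C$, the following holds with high probability. For every $f$ with $[f_i-\eps,f_i+\eps]\subseteq\Omega_{x_i}$ for all $i$, there are a balanced schedule $W$ and a vector $r$ that satisfy (a), (b) and (c) of Theorem~\ref{thm:main}. In addition, $r_i\in\Omega_{x_i}$ for all $i$, and $W_{ij}>0$ only if $|x_i-x_j|\le\eps$ or $q(x_i,\cdot,x_j)\not\equiv0$.
\end{proposition}

The proof has four parts. The first three construct the schedule among the helpers.

\subsection{Part 1. Thickening the links}

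Sampled positions need not be exactly linked, so we allow a small error. Fix an integer $N$. Divide each fibre $\Omega_x$ into $N$ intervals, each of mass $1/N$ under $\rho(x,u)\,du$. Each has length at most $C_q/N$. Let $I(z)$ be the interval that contains the rating of the position $z$. For $z=(x,u)$ and $z'=(y,v)$ in $\Omega$, put
\[
K_N(z,z')=N^2\int_{I(z)}q(x,t,y)\,\mathbf 1\{t-A(x,y)\in I(z')\}\,dt .
\]
This kernel is symmetric by (S1). Directly from the definition,
\begin{gather}
0\le K_N\le C_q^2N,\qquad K_N(z,z')>0\ \Longrightarrow\ |u-v-A(x,y)|\le2C_q/N,\label{eq:K1}\\
\int K_N(z,(y,v))\,\rho(y,v)\,dv=N\int_{I(z)}q(x,t,y)\,dt\le C_q^2 .\label{eq:K2}
\end{gather}
Integrating the equality in \eqref{eq:K2} over $y$ gives $\int K_N(z,\cdot)\,d\nu=1$.

Let $K$ be the self-adjoint Markov operator on $L^2(\nu)$ defined by $E_q^\pm(g)=\|g\|^2\pm\langle g,Kg\rangle$. By (S3), it has norm at most $1-\gamma_0$ on functions of mean zero. The operator with kernel $K_N$ is $\Pi K\Pi$, where $\Pi$ is the orthogonal projection that averages over each interval of each fibre. Hence, for every $N$, the operator with kernel $K_N-1$ has norm at most $1-\gamma_0$.

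\subsection{Part 2. Sampling the helpers}

We use the intrinsic-dimension matrix Chernoff bound \cite[Theorem~7.2.1]{Tropp} in the following form. Let $Y_1,\dots,Y_n$ be independent random vectors in a separable Hilbert space, with $|Y_i|^2\le L_0$ and $\|\sum_i\mathbb E\,Y_i\otimes Y_i\|\le\Lambda$. Then, for $L_0/\Lambda\le t\le1$,
\begin{equation}\label{eq:tropp}
\mathbb P\Big(\Big\|\sum_iY_i\otimes Y_i\Big\|>(1+t)\Lambda\Big)\le2\Big(1+\frac{nL_0}{\Lambda}\Big)e^{-t^2\Lambda/(3L_0)} .
\end{equation}
To obtain this form in finite dimensions, bound the expected sum by raising its top eigenvalue to $\Lambda$. The general case follows by taking increasing finite-dimensional projections.

\begin{lemma}\label{lem:sample}
Let $K$ be a symmetric kernel with $0\le K\le M$ and $\int K(z,\cdot)\,d\nu=1$ for all $z$. Suppose that the operator with kernel $K-1$ has norm at most $\lambda\in[1/2,1]$. Let $z_1,\dots,z_n$ be independent with law $\nu$. Put $H_{ij}=K(z_i,z_j)/n$ for $i\ne j$, and $H_{ii}=0$.

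For each $\zeta\in(0,1)$ there is $C_\zeta$ such that, if $n\ge2$ and $n\ge C_\zeta M\log n$, then with probability at least $1-1/n$ all row sums of $H$ are within $\zeta$ of one and
\[
\|H-\mathbf 1\mathbf 1^T/n\|\le\lambda+\zeta .
\]
\end{lemma}

\begin{proof}
The claim about row sums follows from Bernstein's inequality, conditionally on $z_i$.

Put $G=K-1$ and $t=\zeta/2$. We have $|G|\le M$ and $\int G(z,\cdot)^2d\nu\le M$. Fix a set $S$ of $n_1=\lfloor n/2\rfloor$ indices. Apply \eqref{eq:tropp} to the vectors $G(z_i,\cdot)\in L^2(\nu)$ for $i\in S$. Outside an exceptional event, their Gram matrix $\Gamma$ has norm at most $(1+t)n_1\lambda^2$.

Now condition on $(z_i)_{i\in S}$. The columns $Y_j=(G(z_i,z_j))_{i\in S}$, for $j\notin S$, are independent with second-moment matrix $\Gamma$. Replace $Y_j$ by zero if $|Y_j|^2>3Mn_1$. This can only decrease its second-moment matrix. Since $|Y_j|^2\le M\sum_{i\in S}(K(z_i,z_j)+1)$, the scalar Chernoff bound shows that a given column is replaced with unconditional probability at most $e^{-n_1/(3M)}$. A second application of \eqref{eq:tropp} shows that the block $G_S=(G(z_i,z_j))_{i\in S,j\notin S}$ satisfies
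\[
\|G_S\|\le(1+t)\lambda\sqrt{n_1(n-n_1)}\le(1+t)\lambda n/2 .
\]
In both applications $\Lambda/L_0$ is of order $n/M$. For large $C_\zeta$, the total failure probability is therefore at most $n^{-5}$.

By Markov's inequality, with probability at least $1-n^{-2}$ the bound fails for at most a fraction $n^{-3}$ of the sets $S$. For those sets we use $\|G_S\|\le Mn\le n^2$. Let $\widehat G$ be the matrix $(G(z_i,z_j))$ with its diagonal set to zero. A uniformly random $S$ separates each pair of indices with the same probability, which is at least $1/2$. Hence
\[
\|\widehat G\|\le2\,\mathbb E_S\|G_S\|\le(1+t)\lambda n+2/n .
\]
Finally, $H-\mathbf 1\mathbf 1^T/n=(\widehat G-\mathrm{Id})/n$.
\end{proof}

We apply the lemma to $K_N$, with $\lambda=1-\gamma_0$. Expanding the squares gives, for all $g\in\R^n$,
\begin{equation}\label{eq:two}
\sum_{i<j}H_{ij}(g_i-g_j)^2\ge(\gamma_0-2\zeta)\sum_i(g_i-\bar g)^2,\qquad
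\sum_{i<j}H_{ij}(g_i+g_j)^2\ge(\gamma_0-2\zeta)\sum_ig_i^2 .
\end{equation}

\subsection{Part 3. Correcting the row sums}

The second inequality in \eqref{eq:two} lets us adjust how often each helper plays without introducing any new pair.

\begin{lemma}\label{lem:balance}
Let $H$ be symmetric and non-negative with zero diagonal. Suppose that $\sum_{i<j}H_{ij}(g_i+g_j)^2\ge\beta\sum_ig_i^2$ for all $g$. If $0<\alpha<1$ and $\|e\|_\infty\le\alpha\beta/2$, then there is a symmetric $H'$ with $|H'_{ij}-H_{ij}|\le\alpha H_{ij}$ and $H'\mathbf 1=H\mathbf 1+e$.
\end{lemma}

\begin{proof}
The achievable changes in the row sums form a compact convex set with support function $g\mapsto\alpha\sum_{i<j}H_{ij}|g_i+g_j|$. It therefore suffices to prove that
\[
\sum_{i<j}H_{ij}|g_i+g_j|\ge\frac\beta2\sum_i|g_i| .
\]
For $g$ with entries in $\{0,1,-1\}$, this follows from $|g_i+g_j|\ge(g_i+g_j)^2/2$. For general $g$, put $g_i^t=\operatorname{sign}(g_i)\mathbf 1\{|g_i|>t\}$. Then $|g_i|=\int_0^\infty|g_i^t|\,dt$ and $|g_i+g_j|=\int_0^\infty|g_i^t+g_j^t|\,dt$, so we may integrate the special case.
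\end{proof}

\subsection{Part 4. Placing the other players}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
Put
\[
n=\lfloor\eps m\rfloor,\qquad\eta=\frac{\gamma_0\eps^2}{768\,C_q^3},\qquad N=\Big\lfloor\frac m{C_1k}\Big\rfloor,
\]
where the large constant $C_1$ is chosen last. Implied constants below depend only on the game, $q$ and $\eps$. By taking $C$ large compared with $C_1$, we may assume that $1/N\le\eta\eps^2/8$.

We use one estimate repeatedly. Consider a sum of independent non-negative terms of size $O(N/m)$, with mean at most one. By Bernstein's inequality, it deviates from its mean by a fixed positive amount with probability at most $2e^{-cm/N}$. Since $m/N\ge C_1\log m$, this is at most $m^{-4}$.

\emph{Step 1. The helpers.} For $i\le n$, draw $r_i$ with density $\rho(x_i,\cdot)$. The positions $z_i=(x_i,r_i)$ are independent with law $\nu$. With high probability, Lemma~\ref{lem:sample} holds for $K_N$ with $\zeta=\gamma_0/16$. With high probability we also have
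\begin{equation}\label{eq:S}
\Sigma(z):=\frac1n\sum_{j\le n}K_N(z,z_j)\ge\frac12\qquad\text{for all }z=(x_i,u)\in\Omega\text{ with }i>n.
\end{equation}
Indeed, this involves at most $mN$ distinct sums, each of mean one.

So with high probability the strategies admit helper ratings with both properties. Fix such strategies and ratings. Nothing so far depends on $f$. Given $f$, we draw the remaining ratings at random and show that the construction succeeds with positive probability.

\emph{Step 2. Games within groups.} Partition $X$ into finitely many cells of diameter at most $\eps$, such that $|A|\le\eta\eps^2/8$ within each cell. Partition $\R$ into bins of length $\eps$. Group the players $i>n$ according to the cell of $x_i$ and the bin of $f_i$. The number of groups is at most a constant $G_0$. Call a group \emph{small} if it has fewer than $\eta m/G_0$ members. At most $\eta m$ players belong to small groups.

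For each $i>n$, draw $r_i$ independently from the symmetric triangular density $\tau_i$ on the bin of $f_i$, and put $z_i=(x_i,r_i)$. Then $|r_i-f_i|\le\eps$ and $z_i\in\Omega$. The density $\tau_i$ has maximum $2/\eps$ and Lipschitz constant $4/\eps^2$. For distinct members $i,j$ of a group that is not small, with size $n'$ and common density $\tau$, put
\[
W_{ij}=\frac{N}{2(n'-1)}\cdot\frac{\mathbf 1\{|r_i-r_j-A_{ij}|\le1/N\}}{\max(\tau(r_i),\tau(r_j))+\eta}=O(N/m).
\]
All other weights between non-helpers are zero. Let $b_i=1-\sum_{j>n}W_{ij}$ be the share of the games of $i$ that is still unassigned. In a small group, $b_i=1$.

In any other group, the conditional mean of $1-b_i$ given $r_i$ is an average of numbers
\[
\frac{\tau(v)}{\max(\tau(r_i),\tau(v))+\eta}\qquad\text{with }|v-r_i|\le\eta\eps^2/4 .
\]
For such $v$ we have $|\tau(v)-\tau(r_i)|\le\eta$. So the conditional mean of $b_i$ lies between $\eta\eps/4$ and $3\eta/(\tau(r_i)+2\eta)$. By the deviation estimate, with high probability
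\begin{equation}\label{eq:def}
b_0:=\frac{\eta\eps}8\ \le\ b_i\ \le\ \hat b_i(r_i)\qquad\text{for all }i>n.
\end{equation}
Here $\hat b_i=1$ in small groups, and $\hat b_i(u)=\min\{1,4\eta/(\tau_i(u)+2\eta)\}$ otherwise.

\emph{Step 3. Games against helpers.} For $i>n$ and $j\le n$, put
\[
W_{ij}=W_{ji}=\frac{b_i\,K_N(z_i,z_j)}{n\,\Sigma(z_i)} .
\]
The row of each non-helper now sums to one. By \eqref{eq:S} and \eqref{eq:def}, the resulting load on helper $j$ is
\[
\ell_j:=\sum_{i>n}W_{ij}\le\frac2n\sum_{i>n}\hat b_i(r_i)K_N(z_i,z_j).
\]
The right-hand side is a sum of independent terms of size $O(N/m)$. We have $\hat b_i\tau_i\le2/\eps$ in small groups and $\hat b_i\tau_i\le4\eta$ otherwise. Also, $\int_{\Omega_{x_i}}K_N((x_i,u),z_j)\,du\le C_q^3$, by \eqref{eq:K2} and (S2). Since $n\ge\eps m/2$ for large $m$, the mean of the right-hand side is at most
\[
\frac2n\,C_q^3\Big(4\eta m+\frac{2\eta m}\eps\Big)\le\frac{24\,C_q^3\eta}{\eps^2}=\frac{\gamma_0}{32}.
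\]
Hence, with high probability, $\ell_j\le\gamma_0/16$ for every helper.

\emph{Step 4. Games between helpers.} The $j$th row sum of $H$ differs from $1-\ell_j$ by at most $\gamma_0/8$. By \eqref{eq:two}, Lemma~\ref{lem:balance} applies with $\beta=\gamma_0/2$ and $\alpha=1/2$. It gives a matrix $H'$ with row sums $1-\ell_j$ and with $H/2\le H'\le3H/2$ entrywise. We use $H'$ as the helper block of $W$, which makes $W$ balanced.

All entries of $W$ are $O(N/m)$, and so they are at most $1/k$ when $C_1$ is large. By \eqref{eq:K1} and Step 2, the misfit is at most $2C_q/N\le Ck/m$. The claim about which pairs meet is immediate from the construction.

\emph{Step 5. The gap.} Let $g\in\R^m$, let $c$ be its mean over the helpers, and let $E=\sum_{i<j}W_{ij}(g_i-g_j)^2$. By \eqref{eq:two},
\[
\sum_{j\le n}(g_j-c)^2\le4E/\gamma_0.
\]
For $i>n$ we have
\[
b_0(g_i-c)^2\le\sum_{j\le n}W_{ij}(g_i-c)^2\le2\sum_{j\le n}W_{ij}\big((g_i-g_j)^2+(g_j-c)^2\big).
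\]
Summing over $i>n$ and using $\ell_j\le1$ gives
\[
\sum_{i=1}^m(g_i-c)^2\le\Big(\frac4{\gamma_0}+\frac2{b_0}+\frac8{b_0\gamma_0}\Big)E .
\]
This bounds $\gap(W)$ below by a constant that does not depend on $m$, $k$ or $f$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:local}]
For Theorem~\ref{thm:main}, apply Proposition~\ref{prop:real} to the scaffold of Proposition~\ref{prop:scaffold}(i). For Theorem~\ref{thm:local}, apply it to the scaffold of Proposition~\ref{prop:scaffold}(ii), with $f_i=F(x_i)$ and with $\eps/4$ in place of $\eps$. In the second case, $r_i\in\Omega_{x_i}$ puts even the helpers within $\eps$ of their targets.
\end{proof}

\section{The Size of a Forgery as a Measure of Intransitivity}\label{sec:price}

The gap in Theorem~\ref{thm:main} may be small. That alone is not suspicious. Taking $g=r$ in \eqref{eq:gap} shows that the gap is small in every league where the rating differences between opponents are small compared with the spread of the ratings. We now determine how much distortion a small gap permits.

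A \emph{pattern} is a symmetric measurable function $p$ on $X\times X$, bounded between two positive constants, with $\int p(x,y)\,\mu(dy)=1$ for all $x$. It describes how often two strategies meet. Define
\[
D(p)=\inf_{g\in L^2(\mu)}\iint\big(A(x,y)-g(x)+g(y)\big)^2p(x,y)\,\mu(dx)\,\mu(dy),\qquad D=\sup_pD(p).
\]
For a non-additive game, $0<D(1)\le D\le\|A\|^2$. The infimum in $D(1)$ is attained at $h(x)=\int A(x,y)\,\mu(dy)$. By Hoeffding's inequality, the Hodge rating satisfies $\max_i|h_i-h(x_i)|\to0$ in probability. Hence
\[
m^{-2}\,\|A-\grad\dv A\|_F^2\to D(1)\qquad\text{in probability}.
\]
This Frobenius norm is the cyclic term in the intransitivity statistic of \cite{HKR}.

We say that a sequence of schedules has the \emph{round-robin pattern} if $m^{-1}\sum_{i,j}W_{ij}\psi(x_i,x_j)$ converges in probability to $\iint\psi\,d\mu\,d\mu$ for every continuous $\psi$. Under such schedules, strategies meet with the same frequencies as when everyone plays everyone.

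\begin{theorem}\label{thm:price}
Suppose that the game is non-additive, and let $\eps>0$. There are $\gamma_1,\delta_1>0$ such that, for each fixed $\gamma\in(0,\gamma_1)$, the following hold with high probability.
\begin{enumerate}
\item[(i)] For every balanced $W$ with $\gap(W)\ge\gamma$ and every $r$ with $\misfit(W,r)\le\delta_1$,
\[
\sd(r-h)\le(1+\eps)\sqrt{D/(2\gamma)} .
\]
\item[(ii)] There are a balanced $W$ with $\gap(W)\ge\gamma$ and entries $O(1/\log^2m)$, and a vector $r$ with $\misfit(W,r)=O(\log^2m/m)$, such that
\[
\sd(r-h)\ge(1-\eps)\sqrt{D/(2\gamma)} .
\]
\end{enumerate}
For sequences of schedules with the round-robin pattern, both statements hold with $D(1)$ in place of $D$.
\end{theorem}

Part (i) is a Poincar\'e inequality combined with a minimax argument. The substance is part (ii), which says that every such game attains the bound, constant included.

\subsection{Part 1. The upper bound}

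Fix $\eta>0$. Partition $X$ into finitely many cells $X_a$ of positive measure, so that on each $X_a\times X_{a'}$ the function $A$ is within $\eta$ of its mean $\bar A_{aa'}$. Let $\mathcal P$ be the set of symmetric non-negative matrices $\pi$ with row sums $\mu(X_a)$. Put
\[
\Psi(\pi,g)=\sum_{a,a'}\pi_{aa'}(\bar A_{aa'}-g_a+g_{a'})^2 .
\]
A matrix $\pi\in\mathcal P$ with positive entries defines a pattern that is constant on blocks. Jensen's inequality on each block then gives $\inf_g\Psi(\pi,g)\le D$. Mixing with a small multiple of a positive matrix in $\mathcal P$ extends this bound to all of $\mathcal P$.

The function $\Psi$ is linear in $\pi$ and convex in $g$, and $\mathcal P$ is compact and convex. By Sion's minimax theorem \cite{Sion}, there is a single $g$ with $\Psi(\pi,g)\le D+\eta$ for all $\pi\in\mathcal P$. By compactness, $\Psi(\pi,g)\le D+2\eta$ for every symmetric non-negative $\pi$ whose row sums are close enough to the numbers $\mu(X_a)$.

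For any balanced $W$, the matrix $\pi_{aa'}=m^{-1}\sum_{x_i\in X_a,\,x_j\in X_{a'}}W_{ij}$ has row sums equal to the empirical frequencies of the cells. With high probability these are close enough. Regard $g$ as a function of the players. Applying \eqref{eq:gap} to $r-g$, and then the triangle inequality, gives
\[
\sqrt{2\gamma}\,\sd(r-g)\le\sqrt{D+2\eta}+\eta+\delta_1 .
\]
Also $\sd(g-h)\le\max|g|+\|A\|$, and this bound does not depend on $\gamma$. Choosing $\eta$ and $\delta_1$ small, and then $\gamma_1$ small, proves (i).

For the round-robin pattern, take $g_i=h(x_i)$ instead. By the definition of that pattern, $m^{-1}\sum_{i,j}W_{ij}(A_{ij}-g_i+g_j)^2\to D(1)$ in probability. The rest of the argument is unchanged.

\subsection{Part 2. A Gaussian scaffold}

Fix a pattern $p$ and a number $R>0$. Let $\varphi$ be the density of a standard normal variable conditioned to lie in $[-R,R]$. We use the Brascamp--Lieb inequality \cite{BL} in the form
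\begin{equation}\label{eq:BL}
\Var_\varphi(G)\le\int(G')^2\varphi\qquad\text{for }G\in H^1[-R,R].
\end{equation}

Take $s$ and $B$ from Lemma~\ref{lem:gauge}, and work with heights. Put $\ell=50\|A\|$. Let $V$ tend to infinity through the values for which $2RV$ is a multiple of $\ell$, and put $I=[-RV,RV]$. Writing $w'=w-B(x,y)$, define
\[
q_V(x,w,y)=\frac{p(x,y)}{Z_V(x,y)}\,\varphi\Big(\frac{w+w'}{2V}\Big)\mathbf 1\{w\in I,\ w'\in I\},
\]
where $Z_V$ is chosen so that $\int q_V\,dw=p(x,y)$. Then $Z_V$ is symmetric, and $Z_V=(1+o(1))V$ uniformly.

On the links inside $X\times I$, the function $Vq_V$ lies between two positive constants that do not depend on $V$. By \eqref{eq:inward}, so does $V\rho_V$ on $X\times I$. Hence (S1) and (S2) hold. Also, $V\rho_V(x,Vt)\to\varphi(t)$ for $|t|<R$.

\begin{lemma}\label{lem:gauss}
As $V\to\infty$, $q_V$ is a scaffold with gap at least $(1-o(1))D(p)/(2V^2)$.
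\end{lemma}

\begin{proof}
Cut $I$ into consecutive intervals $J_1,J_2,\dots$ of length $\ell$. Lemma~\ref{lem:slab} applies to each $J_i\cup J_{i+1}$ with the same constant. Summing over $i$ gives $E_{q_V}^+(g)\ge c\int g^2d\nu_V$, with $c>0$ independent of $V$.

It remains to treat $E^-_{q_V}$. Let $g_V$ have mean zero and variance one under $\nu_V$. Suppose that $V^2E_{q_V}^-(g_V)$ converges to a finite limit $e$ along a subsequence. We must show that $e\ge D(p)/2$.

\emph{Step 1. The limit depends only on height.} We have $\cE_I^-(g_V)\le CVE_{q_V}^-(g_V)=O(1/V)$. Let $c_i$ be the mean of $g_V$ on $X\times J_i$. By Lemma~\ref{lem:slab},
\[
\sum_i\int_{X\times J_i}(g_V-c_i)^2+\sum_i(c_{i+1}-c_i)^2=O(1/V).
\]
Let $G_V$ be the piecewise linear function on $[-R,R]$ that equals $c_i$ at the midpoint of $J_i/V$ and is constant beyond the outermost midpoints. Then
\[
\int(G_V')^2\,dt=O(1),\qquad\iint\big(g_V(x,Vt)-G_V(t)\big)^2\,\mu(dx)\,dt=O(V^{-2}).
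\]
So $G_V$ is bounded in $H^1[-R,R]$. Along a further subsequence, $g_V(x,Vt)$ converges in $L^2(\mu\otimes dt)$ to some $G(t)$ with $G\in H^1[-R,R]$. Since $V\rho_V$ is bounded and converges pointwise, $G$ has variance one under $\varphi$.

\emph{Step 2. The cyclic component.} Let $P$ be the Markov operator with kernel $p$, and let $a(x)=\int p(x,y)A(x,y)\,\mu(dy)$. The function $a$ has mean zero and $p$ is bounded below, so $s_p=\sum_{j\ge0}P^ja$ converges uniformly. The bounded skew-symmetric function $B_p(x,y)=A(x,y)-s_p(x)+s_p(y)$ satisfies
\begin{equation}\label{eq:harm}
\int p(x,y)B_p(x,y)\,\mu(dy)=0\qquad\text{for every }x.
\end{equation}
It is therefore orthogonal to all gradients under the weight $p$. Consequently
\[
\iint pB_p^2\,d\mu\,d\mu=\iint pB_pB\,d\mu\,d\mu=D(p).
\]

\emph{Step 3. A test flow.} Let $\omega$ be smooth with compact support in $(-R,R)$. For large $V$, put
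\[
\Theta_V=\iiint pB_p\,\omega\Big(\frac{w+w'}{2V}\Big)\big(g_V(x,w)-g_V(y,w')\big)\,dw\,\mu(dx)\,\mu(dy).
\]
Exchanging the two ends of a link changes the sign of $B_p$ and preserves the midpoint. Using this symmetry, then \eqref{eq:harm}, and then the substitution $w=Vt$, we obtain
\[
\Theta_V=2V\iiint pB_p\Big[\omega\Big(t-\frac B{2V}\Big)-\omega(t)\Big]g_V(x,Vt)\,dt\,\mu(dx)\,\mu(dy).
\]
By Steps 1 and 2, this converges to $-D(p)\int\omega'G=D(p)\int\omega G'$. On the other hand, the Cauchy--Schwarz inequality applied to the definition of $\Theta_V$ gives
\[
\Theta_V^2\le\Big(VD(p)\int\frac{\omega^2}\varphi\Big)\cdot(1+o(1))\,2VE_{q_V}^-(g_V).
\]
Therefore $2e\int\omega^2/\varphi\ge D(p)\big(\int\omega G'\big)^2$. Let $\omega$ tend to $\varphi G'$ in $L^2$. By \eqref{eq:BL}, we conclude that $2e\ge D(p)\int(G')^2\varphi\ge D(p)$.
\end{proof}

\subsection{Part 3. The lower bound}

Fix a small $\eta>0$. Choose $p$ with $D(p)\ge(1-\eta)D$, and choose $R$ so that $\varphi$ has standard deviation greater than $1-\eta$. Let $V$ be the largest admissible value below $(1-\eta)\sqrt{D(p)/(2\gamma)}$. For all sufficiently small $\gamma$, Lemma~\ref{lem:gauss} shows that $q_V$ has gap $\gamma_0>\gamma$, and the height has standard deviation greater than $(1-\eta)V$ under $\nu_V$.

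Now fix $\gamma$ and let $m\to\infty$. Make all $m$ players helpers, and take $N=\lfloor m/\log^2m\rfloor$. Lemma~\ref{lem:sample} applies for every fixed $\zeta$, and hence for some sequence $\zeta\to0$. Lemma~\ref{lem:balance}, with $\alpha\to0$, turns $H$ into a balanced schedule with $W_{ij}=(1+o(1))H_{ij}$ uniformly. By \eqref{eq:two}, its gap is at least $\gamma_0-o(1)$. The bounds on its entries and on the misfit follow from \eqref{eq:K1}.

The functions $s$ and $h$ are bounded by $2\|A\|$ and $\|A\|$. So the law of large numbers gives, with high probability,
\[
\sd(r-h)\ge(1-\eta)V-3\|A\| .
\]
Taking $\eta$ and then $\gamma_1$ small proves (ii).

For the round-robin pattern, take $p=1$. For continuous $\psi$, the statistic
\[
m^{-2}\sum_{i\ne j}K_N(z_i,z_j)\psi(x_i,x_j)
\]
has mean $(1-1/m)\iint\psi\,d\mu\,d\mu$ and variance $O(1/m+N/m^2)$. So the schedules just constructed have the required pattern. This completes the proof of Theorem~\ref{thm:price}.\qed

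\section{Conclusion}

In a large population playing a smooth game, the dependence of ratings on the schedule is all or nothing. If the Bradley--Terry model is exact, a well-connected schedule with a good fit forces the true skills. Otherwise it is compatible with essentially any leaderboard. The weakness is not specific to the Elo update, because the data themselves are indistinguishable from those of a genuine Bradley--Terry league. For small spectral gaps, the largest possible distortion is set by the cyclic component of the game.

Our construction assumes that the organiser knows the players' strategies. We also do not claim that the forged schedule resembles a uniformly random one. An auditor may therefore learn something from how the pairs were chosen, or from games between pairs of the auditor's own choosing. Two questions remain open: how much an organiser can achieve with only noisy knowledge of the players, and whether the misfit of order $k/m$ is the smallest possible.

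\end{document}
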